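# Globally Optimal Personalized PCA in Logarithmically Many Federated Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized PCA lets clients with few samples learn their own Principal Components (PCs) with help from other clients. For the hierarchical Bayes objective of Ozkara, Huang and Diggavi, the published guarantee is an $O(1/T)$ bound on the smallest squared gradient norm among $T$ iterates. We prove linear convergence of the last iterate to a global minimum, both for a new algorithm and for theirs with a spectral start and suitable learning rates. The result needs an explicit bound on the heterogeneity of the client covariances, but no client needs an eigengap. At a fixed noise level, their generative model meets the bound when the prior variance is a small multiple of $1/d$ and the total sample size is a large multiple of the dimension $d$, up to logarithms. One sample per client is enough. Relaxing the bound by a constant factor makes the problem NP-hard. On arbitrary data, the new algorithm keeps the $1/T$ bound with a data-independent constant and is asymptotically $o(1/T^2)$.**

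## I. Introduction

A client in a federated system often has too few samples to estimate its own PCs, while PCs computed from pooled data ignore the differences between clients. Ozkara, Huang and Diggavi [1] balance the two through a prior centered at unknown global PCs. They minimize the resulting non-convex objective by alternating Stiefel gradient descent (ASGD) and prove an $O(1/T)$ stationarity rate. The follow-up [2] also learns the prior variance, with the same rate. Neither result controls the distance to an optimal solution, and poor local minima exist even for nearly identical clients (Remark 2).

Stronger guarantees are known for other formulations. Shi and Kontar [3] prove local linear convergence when shared and individual PCs are orthogonal. Liu and Weng [4] obtain statistical rates for an estimator that needs accurate local PCA. Fathi, Cremona and Severino [5] add a multiple of the pooled eigenprojector to each local covariance; their estimator is essentially the starting point of our iteration. We know of no earlier global guarantee for the objective of [1].

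We combine a spectral start with an optimality certificate, as is done for synchronization and Procrustes problems [6]–[8]. We also use the cancellation of first-order errors in averaged eigenprojectors, an idea from distributed PCA [9]. The main new step is a contraction of the gradient in operator norm, which keeps the rank and the condition number out of the heterogeneity threshold. The paper contributes the following.

- **Convergence:** We give an algorithm that improves the bound of [1] on every dataset. Under a heterogeneity condition it converges linearly to a global minimum (Theorem 1).
- **Original algorithm:** Under the same condition, warm-started ASGD also converges linearly to a global minimum (Theorem 2).
- **Statistical model:** We verify the condition in the model of [1] for any local sample size (Theorem 3).
- **Hardness:** We show that the variance threshold is optimal up to a constant factor, unless P = NP (Theorem 4).

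**Outline.** Section II rewrites the objective in terms of projectors. Section III states the algorithm and the results. Section IV proves Theorem 1, and Section V proves the other theorems.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mu_1\ge\dots\ge\mu_d$ for eigenvalues. The symmetric and skew parts of a matrix are $\mathrm{sym}$ and $\mathrm{skew}$. A bar or "$\mathrm{avg}$" denotes the average over the $m$ clients. The letter $C$ denotes absolute constants. Algorithms run in exact arithmetic.

For $1\le r<d$, let $St(d,r)=\{V\in\mathbb R^{d\times r}:V^\top V=I\}$. The tangent projection is $\mathcal P_V(U)=U-V\mathrm{sym}(V^\top U)$, and the polar retraction is $\mathcal R_V(\xi)=(V+\xi)(I+\xi^\top\xi)^{-1/2}$.

Put $P=VV^\top$ and complete $V$ to an orthogonal matrix $[V,V_\perp]$. The Grassmann geodesic [10] with velocity $X\in\mathbb R^{(d-r)\times r}$ is given by
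$$\dot V=V_\perp X,\qquad \dot V_\perp=-VX^\top,\qquad \dot P=\Delta_X:=V_\perp XV^\top+VX^\top V_\perp^\top. \tag{1}$$
Note that $\|\Delta_X\|=\|X\|$. If $V_\perp X=Z\Theta Y^\top$ is a thin SVD, the point reached at time $h$ is
$$\mathrm{Exp}_V(hV_\perp X)=(VY\cos h\Theta+Z\sin h\Theta)Y^\top .$$

### B. Problem Formulation

Client $i$ has $n$ samples with sample covariance $S_i\succeq0$. Given a noise variance $\sigma_\epsilon^2$ and a prior variance $\sigma_U^2$, the problem of [1] is to minimize $f=\mathrm{avg}\,f_i$ over $V,U_1,\dots,U_m\in St(d,r)$, where
$$f_i(V,U_i)=\frac n2\Big(\log\det W_i+\mathrm{tr}(W_i^{-1}S_i)\Big)+\frac{\|\mathcal P_V(U_i)\|_F^2}{2\sigma_U^2},\qquad W_i=U_iU_i^\top+\sigma_\epsilon^2I .$$
With Riemannian gradients, ASGD is the iteration
$$U_{i,t+1}=\mathcal R_{U_{i,t}}\big(-\alpha\,\mathrm{grad}_{U_i}f_i(V_t,U_{i,t})\big),\qquad V_{t+1}=\mathcal R_{V_t}\big(-\beta\,\mathrm{grad}_Vf(V_t,\{U_{i,t+1}\})\big).$$
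Stationarity is measured by $\mathcal G=\|\mathrm{grad}_Vf\|_F^2+\mathrm{avg}\|\mathrm{grad}_{U_i}f_i\|_F^2$. Define
$$\lambda=\frac1{\sigma_U^2},\qquad a=\frac{n}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)},\qquad A_i=aS_i,\qquad \Phi(P)=\mathrm{avg}\sum_{j\le r}\mu_j(A_i+\lambda P).$$
Let $\Pi_i(P)$ be the projector onto a leading $r$-dimensional eigenspace of $A_i+\lambda P$. Let $U_i(V)$ be an orthonormal basis of that space, rotated so that $V^\top U_i(V)$ is symmetric positive semidefinite. Finally, put $G(V)=(I-P)\bar\Pi(P)V$.

**Lemma 1.** *At every feasible point,*
$$f_i(V,U)=\mathrm{const}-\tfrac12\langle A_i+\lambda P,UU^\top\rangle+\tfrac\lambda2\|\mathrm{skew}(V^\top U)\|_F^2. \tag{2}$$
*Hence $U_i(V)$ minimizes $f_i(V,\cdot)$. At $(V,\{U_i(V)\})$ we have $f=\mathrm{const}-\frac12\Phi(P)$ and $\mathcal G=\lambda^2\|G(V)\|_F^2$.*

*Proof.* The determinant of $UU^\top+\sigma_\epsilon^2I$ is constant, and its inverse is $\sigma_\epsilon^{-2}(I-UU^\top/(1+\sigma_\epsilon^2))$. Also,
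$$\|\mathcal P_V(U)\|_F^2=r-\|\mathrm{sym}(V^\top U)\|_F^2=r-\langle P,UU^\top\rangle+\|\mathrm{skew}(V^\top U)\|_F^2 .$$
This gives (2). The matrix $U_i(V)$ minimizes both of its terms, so the local gradients vanish there. Finally, $\mathrm{grad}_Vf=-\lambda\,\mathrm{avg}\,\mathcal P_V(U_i\,\mathrm{sym}(V^\top U_i))$, which equals $-\lambda G(V)$ when $U_i=U_i(V)$. □

## III. Main Results

> **Algorithm 1.** Personalized PCA with exact local updates and long server steps
>
> **Input:** integers $T_0,T$ and scalars $\ell$ and $L>0$.
>
> **Warm start:** Let $V$ be an orthonormal basis for a standard Gaussian $d\times r$ matrix. Repeat $T_0$ times: clients send $A_iV$, and the server replaces $V$ by an orthonormal basis for $(\bar A-\ell I)V$, completed arbitrarily if the rank drops. Call the result $V_0$.
>
> **On clients, afterwards:** On receiving $V$, compute $U_i(V)$. Send $\Pi_i(P)V$ and $\langle A_i+\lambda P,\Pi_i(P)\rangle$. The averages of these messages determine $G(V)$ and $\Phi(P)$.
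>
> **At the server:** Set $h=\frac12(1+\lambda/L)$ and broadcast $V_0$. For $t=0,\dots,T-1$:
> 1. Broadcast $V_{t+1}=\mathrm{Exp}_{V_t}(hG(V_t))$.
> 2. If $\Phi(P_{t+1})<\Phi(P_t)+\frac\lambda2\|G(V_t)\|_F^2$, set $h=\frac12$ permanently and redo step 1.
>
> **Output:** $U_{i,T}$ for all $i$, where $U_{i,t}=U_i(V_t)$.

**Algorithm.** In each round a client sends one $d\times r$ matrix, as in ASGD, and at most one scalar. The server uses only averages. A local update needs the thin SVD of a $d\times(n+r)$ matrix. By Lemma 5 at most one step is redone, so there are at most $T_0+T+2$ rounds. We write $x_t=(V_t,\{U_{i,t}\})$.

### A. Convergence Result

Let $E_i=A_i-\bar A$, $\gamma=\mu_r(\bar A)-\mu_{r+1}(\bar A)$ and $\omega=\gamma/(\gamma+\lambda)$.

**Assumption 1.** *We have $\gamma>0$ and*
$$\max_i\|E_i\|\le\frac{\gamma+\lambda}{20},\qquad \big\|\mathrm{avg}\,E_i^2\big\|\le\frac{\gamma(\gamma+\lambda)}{100}.$$

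Only the pooled covariance needs a gap, and every dataset with $\gamma>0$ satisfies the assumption once $\lambda$ is large enough. Whenever we use the assumption, $[\ell,\ell+L]$ is an interval containing the spectrum of $\bar A$, and $\kappa=L/\gamma$. The bound on $\|S_i\|$ assumed in [1] supplies such an interval.

**Theorem 1.** *(a) For every dataset and all inputs, the sequence $V_t$ of Algorithm 1 converges, and*
$$\min_{0\le t<T}\mathcal G(x_t)\le\frac{4\lambda\,(f(x_0)-f(x_T))}{T}\le\frac{2\lambda^2r}{T}.$$
*Along each run, the left side is also $o(T^{-2})$.*

*(b) Under Assumption 1, all global minimizers of $f$ have the same projectors $\hat P=VV^\top$ and $\hat\Pi_i=U_iU_i^\top$. Let $\delta\in(0,1)$ and $T_0\ge\kappa\log(4000d^3/(\omega\delta^3))$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\|P_t-\hat P\|\le q^t,\qquad \max_i\|U_{i,t}U_{i,t}^\top-\hat\Pi_i\|\le q^t,\qquad f(x_t)-\min f\le\lambda r\,q^{2t}, \tag{3}$$
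*where $q=1-1/(8\kappa)$. Moreover, $\mathcal G(x_t)\le\lambda^2rq^{2t}$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 holds, and put $K=\lambda+\max_i\|A_i\|$. Start ASGD at the point $x_0$ of Theorem 1(b), with*
$$0<\alpha\le\frac{c\lambda}{K^2},\qquad 0<\beta\le\frac{c\,\alpha\,\omega\lambda}{K\sqrt r}.$$
*Then, with probability at least $1-\delta$, its iterates satisfy (3) with $q=1-\beta\lambda\omega/4$.*

**Remark 1.** In [1, Theorem 1], the factor corresponding to $4\lambda$ is $2/\min\{\alpha,\beta\}$, which is at least $\max\{60\lambda,\ 2n\max_i\|S_i\|/\sigma_\epsilon^4\}$. Part (a) removes the dependence on $n$, $\sigma_\epsilon$ and the data. Its $o(T^{-2})$ statement uses the standard argument of [11] and is not uniform over datasets. The principal improvement is (3).

**Remark 2.** Assumption 1 does not exclude poor local minima. Take $d=m=2$, $r=1$ and $A_\pm=\lambda w_\pm w_\pm^\top$ with $w_\pm=(\cos\phi,\pm\sin\phi)$. The assumption holds for small $\phi>0$. Since $\mu_1(ww^\top+vv^\top)=1+|w^\top v|$ for unit vectors,
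$$\Phi(vv^\top)=\lambda+\lambda\max\{|v_1|\cos\phi,\ |v_2|\sin\phi\}.$$
By Lemma 1, $v=(0,1)$ gives a local minimum of $f$ that is not global.

### B. Scope of the Assumption

The data in [1, Section V] are generated as follows. Given $V^\star$, draw $U_i^\star=\mathcal R_{V^\star}(\mathcal P_{V^\star}(\sigma_UZ_i))$ with independent standard Gaussian $Z_i\in\mathbb R^{d\times r}$. Client $i$ then draws $n$ independent samples from $\mathcal N(0,U_i^\star U_i^{\star\top}+\sigma_\epsilon^2I)$.

**Theorem 3.** *Let $D=d+\log(6m/\delta)$. There is an absolute constant $c>0$ such that, if*
$$\sigma_U^2D\le\frac{c\,\sigma_\epsilon^2}{1+\sigma_\epsilon^2}\qquad\text{and}\qquad mn\ge\frac{(1+\sigma_\epsilon^2)^2D}{c},$$
*then the following holds with probability at least $1-\delta$. Assumption 1 is satisfied, $\gamma\ge a/2$, and one may take $\ell=a(\sigma_\epsilon^2-\frac14)$ and $L=\frac32a$. In particular, $\kappa\le3$.*

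Algorithm 1 then finds all optimal projectors to accuracy $\varepsilon$ in $O(\log\frac{d(1+\lambda/a)}{\delta\varepsilon})$ rounds, for every $r$ and every $n\ge1$.

The scale $\sigma_U^2d=O(1)$ is inherent in the Gaussian prior on $\mathcal P_V(U_i)$ that motivates $f$. Indeed, $\|\mathcal P_V(U)\|_F^2\le r$ always holds, while that Gaussian has mean squared norm at least $\sigma_U^2rd/2$. The sampler itself can be run with larger variances, as in several experiments of [1]. Theorem 3 does not cover those settings.

**Theorem 4.** *Fix $\theta\in(0,1]$ and replace the factor $1/100$ in Assumption 1 by $1+\theta$. Given rational $A_i\succeq0$, $\lambda$ and $\varepsilon$ in binary, it is NP-hard to compute $\max\Phi$ within $\varepsilon$ under this weaker assumption, even when $r=1$ and $\kappa\le2$.*

## IV. Proof of Theorem 1

We identify a region in which a server step contracts the gradient. We then show that the iterates stay in this region and that any stationary point in it is globally optimal.

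Dividing $A_i,\lambda,\ell,L$ and $f$ by $\gamma+\lambda$, and multiplying $\alpha,\beta$ by it, preserves the iterates and the claims. In all arguments for Theorems 1(b) and 2, we therefore impose Assumption 1 in the form
$$\gamma+\lambda=1,\qquad\omega=\gamma,\qquad\|E_i\|\le\tfrac1{20},\qquad v:=\|\mathrm{avg}\,E_i^2\|\le\tfrac\gamma{100}.$$

### A. Useful Relations and Lemmas

**Fact 1.** *Let $\Pi,\Pi'$ be orthogonal projectors, and let the symmetric matrix $M$ commute with $\Pi$. Then $\langle M,\Pi-\Pi'\rangle=\mathrm{tr}\big((2\Pi-I)M(\Pi-\Pi')^2\big)$.*

This is the identity behind the curvature lemma of [12]. The compressions of $\Pi-\Pi'$ and $(\Pi-\Pi')^2$ agree on the range of $\Pi$ and are negatives of each other on its kernel, which proves it.

For an invertible symmetric $M$, let $\Pi_+(M)$ be its positive spectral projector and let $R(y)=(M-\mathrm iyI)^{-1}$.

**Fact 2.** *With the first integral taken as a principal value,*
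$$\Pi_+(M)=\frac I2+\frac1{2\pi}\int_{\mathbb R}R\,dy,\qquad |M|^{-1}=\frac1\pi\int_{\mathbb R}R^*R\,dy .$$
*If all eigenvalues of $M$ and $M'$ have modulus at least $\frac25$, then $\|\Pi_+(M)-\Pi_+(M')\|\le\frac54\|M-M'\|$. The same bound holds in Frobenius norm.*

The formulas follow by diagonalization. The bound follows by integrating $R-R'=R(M'-M)R'$.

**Lemma 2.** *Suppose all eigenvalues of $M$ and of each $M+E_i$ have modulus at least $\frac25$. Let $\Xi(M)=\mathrm{avg}\,\Pi_+(M+E_i)-\Pi_+(M)$, with derivative $\mathrm D\Xi$. Then*
$$\|\Xi(M)\|\le0.02\gamma,\qquad\|\mathrm D\Xi(M)[\Delta]\|\le0.12\gamma\|\Delta\|,\qquad\big\|\mathrm{avg}|M+E_i|^{-1}-|M|^{-1}\big\|\le0.24\gamma .$$

*Proof.* Let $R_i$ be the resolvent of $M+E_i$. All resolvents have norm at most $w(y)=(\frac4{25}+y^2)^{-1/2}$, and $\int w^3=\frac{25}2$, $\int w^4=\frac{125\pi}{16}$. Since $R_i=R-RE_iR+RE_iR_iE_iR$ and $\bar E=0$,
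$$\bar R-R=R\,\mathrm{avg}(E_iR_iE_i)\,R. \tag{4}$$
By Cauchy–Schwarz, $\|\mathrm{avg}\,E_iB_iE_i\|\le v\max_i\|B_i\|$ for any matrices $B_i$. Thus (4) has norm at most $vw^3$. Differentiating its three resolvents bounds its derivative by $3vw^4\|\Delta\|$. Finally,
$$\mathrm{avg}\,R_i^*R_i-R^*R=R^*(\bar R-R)+(\bar R-R)^*R+R^*\mathrm{avg}(E_iR_i^*R_iE_i)R$$
has norm at most $3vw^4$. Integrating as in Fact 2 gives the bounds $2v$, $12v\|\Delta\|$ and $24v$. □

Define
$$\tau=\tfrac12\big(\mu_r(\bar A)+\mu_{r+1}(\bar A)+\lambda\big),\qquad M=M(P)=\bar A+\lambda P-\tau I,\qquad s=\tfrac12-\tfrac\gamma{20}.$$
Write $\Pi_0=\Pi_+(M)$ and $\rho=\|\Pi_0-P\|$. We call a rank-$r$ projector $P$ **good** if
$$\mu_r(M)\ge s,\qquad\mu_{r+1}(M)\le-s,\qquad\rho\le\gamma/20 .$$
The good set is closed. At a good point, the eigenvalues of $M_i=M+E_i$ have modulus at least $\frac25$, and exactly $r$ are positive. So $\Pi_i(P)=\Pi_+(M_i)$ is unique and locally smooth, and Lemma 2 applies. We obtain
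$$\|I-V^\top\bar\Pi V\|,\ \|V_\perp^\top\bar\Pi V_\perp\|\le\rho^2+0.02\gamma,\qquad\frac\lambda{2s}=\frac{1-\gamma}{1-\gamma/10}\le1-0.9\gamma. \tag{5}$$

Choose orthonormal bases $W,W_\perp$ of the range and kernel of $\Pi_0$ such that $V^\top W$ and $V_\perp^\top W_\perp$ are symmetric positive definite. Their eigenvalues lie in $[\sqrt{1-\rho^2},1]$, and $\|V_\perp^\top W\|=\|V^\top W_\perp\|=\rho$.

**Lemma 3.** *Let $P^\circ$ be the leading rank-$r$ eigenprojector of $\bar A$.*

*(i) If $\|P-P^\circ\|\le\gamma/500$, then $P$ is good and $\|G(V)\|\le\gamma/40$.*

*(ii) If $P$ is good and $\|G(V)\|\le\gamma/40$, then all sufficiently close projectors are good.*

*Proof.* (i) The matrix $M(P^\circ)$ has $\mu_r=\frac12$, $\mu_{r+1}=-\frac12$ and positive projector $P^\circ$. Weyl's inequality gives the eigenvalue conditions at $P$. Fact 2 gives $\rho\le\frac94\cdot\frac\gamma{500}\le\frac\gamma{200}$. Hence $\|G\|\le\|\bar\Pi-P\|\le\rho+0.02\gamma\le\gamma/40$.

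(ii) We have $\rho\sqrt{1-\rho^2}\le\|V_\perp^\top WW^\top V\|\le\|G\|+0.02\gamma\le0.045\gamma$. Since $\rho\le\frac1{20}$, this gives $\rho<\gamma/20$. Now consider
$$B=M-\lambda(\Pi_0-\tfrac12I)=\bar A-(\tau-\tfrac\lambda2)I+\lambda(P-\Pi_0).$$
It commutes with $\Pi_0$. Because $s>\lambda/2$, it is positive on the range of $\Pi_0$ and negative on the kernel. Weyl's inequality therefore gives
$$\mu_r(M)=\mu_r(B)+\tfrac\lambda2\ge\tfrac\gamma2-\rho+\tfrac\lambda2>s .$$
Similarly $\mu_{r+1}(M)<-s$. All three defining inequalities are thus strict. □

At a good point, define the linear map
$$\mathcal H(X)=XV^\top\bar\Pi V-V_\perp^\top\bar\Pi V_\perp X-\lambda V_\perp^\top\,\mathrm{avg}\,\mathrm D\Pi_+(M_i)[\Delta_X]\,V .$$
It is self-adjoint for the trace inner product, since $\mathrm D\Pi_+[\Delta]=-\frac1{2\pi}\int R\Delta R\,dy$ is. Along the geodesic (1), the matrix $g=V_\perp^\top\bar\Pi V$ satisfies $\dot g=-\mathcal H(X)$ and $G=V_\perp g$.

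**Lemma 4.** *If $P$ is good and $0\le h\le1+\lambda/L$, then $\|X-h\mathcal H(X)\|\le(1-h\gamma/2)\|X\|$ for all $X$.*

*Proof.* Norms of linear maps here are induced by the operator norm. Put $M_+=W^\top MW\succeq sI$, $M_-=W_\perp^\top MW_\perp\preceq-sI$ and $\mathcal S(Y)=YM_+-M_-Y$. Then
$$\mathcal S^{-1}(X)=\int_0^\infty e^{uM_-}Xe^{-uM_+}du,\qquad\|\mathcal S^{-1}\|\le\frac1{2s}.$$
Differentiating the relation $M\Pi_+(M)=\Pi_+(M)M$ shows that $V_\perp^\top\mathrm D\Pi_+(M)[\Delta_X]V=\mathcal T_2\mathcal S^{-1}\mathcal T_1(X)$, where
$$\mathcal T_1(X)=W_\perp^\top\Delta_XW,\qquad\mathcal T_2(Y)=V_\perp^\top(W_\perp YW^\top+WY^\top W_\perp^\top)V .$$
Both maps have norm at most one. By the choice of $W$ and $W_\perp$, both are within $3\rho^2$ of the identity. With $\mathcal H_0=\mathrm{Id}-\lambda\mathcal S^{-1}$, Lemma 2 and (5) give
$$\|\mathcal H-\mathcal H_0\|\le2(\rho^2+0.02\gamma)+0.12\gamma+6\rho^2\le0.18\gamma. \tag{6}$$

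We claim that $\|\mathrm{Id}-h\mathcal H_0\|\le1-h+h\lambda/(2s)$. For $h\le1$ this is the triangle inequality. For $h>1$, let $\mu_1,\mu_d$ be the extreme eigenvalues of $M$ and write
$$h\lambda Y-(h-1)\mathcal S(Y)=\big[h\lambda-(h-1)(\mu_1-\mu_d)\big]Y+(h-1)\big[Y(\mu_1I-M_+)+(M_--\mu_dI)Y\big].$$
The first bracket is nonnegative, because $\mu_1-\mu_d\le L+\lambda$ and $h\le1+\lambda/L$. Also $\|\mu_1I-M_+\|\le\mu_1-s$ and $\|M_--\mu_dI\|\le-s-\mu_d$. So the displayed map has norm at most $h\lambda-2s(h-1)$. Composing it with $\mathcal S^{-1}$ proves the claim.

By (5) and (6), $\|\mathrm{Id}-h\mathcal H\|\le1-0.72h\gamma$. □

### B. Sufficient Decrease

**Lemma 5.** *For every dataset, the step $h=\frac12$ passes the test in Algorithm 1.*

*Proof.* Let $G(V)=Z\Theta Y^\top$, with singular values $\theta_j\le1$, and let $v_j,z_j$ be the columns of $VY,Z$. The new projector $P'$ has the orthonormal basis $v_j\cos\frac{\theta_j}2+z_j\sin\frac{\theta_j}2$. We have $0\preceq\bar\Pi\preceq I$, and $z_j^\top\bar\Pi v_j=\theta_j$ whenever $\theta_j>0$. Keeping the client projectors fixed gives
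$$\Phi(P')-\Phi(P)\ge\lambda\langle\bar\Pi,P'-P\rangle\ge\lambda\sum_j\Big(\theta_j\sin\theta_j-\sin^2\tfrac{\theta_j}2\Big)\ge\frac\lambda2\sum_j\theta_j^2. \qquad\square$$

The next lemma allows an error in the direction of the step, which we need for ASGD.

**Lemma 6.** *Let $P$ be good, and let $G(V)=V_\perp X$ with $\|X\|\le b\le\gamma/40$. Suppose $\|\tilde X-X\|\le\gamma b/8$ and $0<h\le1+\lambda/L$. Then the geodesic with velocity $\tilde X$ is good on $[0,h]$, and its endpoint satisfies $\|G\|\le(1-h\gamma/4)b$. If $\tilde X=X$ and $h=\frac12(1+\lambda/L)$, the step passes the test in Algorithm 1.*

*Proof.* Let $[0,u^*]$ be the largest initial subinterval of $[0,h]$ on which the geodesic is good. Let $\mathcal H_z$ denote $\mathcal H$ at time $z$. Lemma 4 with step $1$ gives $\|\mathcal H_z\|\le2$ for $z\le u^*$. For $0<u\le u^*$,
$$g(u)=\frac1u\int_0^u\big(X-u\mathcal H_z(X)\big)dz-\int_0^u\mathcal H_z(\tilde X-X)\,dz .$$
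So $\|g(u)\|\le(1-u\gamma/2)b+u\gamma b/4=(1-u\gamma/4)b$, which also holds at $u=0$. Lemma 3(ii) now forces $u^*=h$.

For the last claim, apply Lemma 4 with step $2h$. Every eigenvalue of $\mathrm{Id}-2h\mathcal H_z$ has modulus at most one, so $\langle X,\mathcal H_z(X)\rangle\le\|X\|_F^2/h$. Therefore
$$\frac d{du}\Phi(P(u))=\lambda\langle\bar\Pi,\Delta_X\rangle=2\lambda\langle g(u),X\rangle\ge2\lambda(1-u/h)\|X\|_F^2 .$$
The total increase is at least $\lambda h\|X\|_F^2$, and $h\ge\frac12$. □

### C. Global Optimality

**Lemma 7.** *If $\hat P$ is good and $G$ vanishes there, then every rank-$r$ projector $P$ satisfies*
$$\frac{\lambda\gamma}3\|P-\hat P\|_F^2\le\Phi(\hat P)-\Phi(P)\le\frac\lambda2\|P-\hat P\|_F^2 .$$

*Proof.* Evaluate $M_i$, $\hat\Pi_i=\Pi_i(\hat P)$ and $\bar\Pi$ at $\hat P$. Since $G=0$, the matrix $\bar\Pi$ commutes with $\hat P$. Put $N_i=|M_i|$ and $N_0=(2\hat P-I)(\bar\Pi-\frac12I)$.

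Take arbitrary rank-$r$ projectors $\Pi_i'$, and set $D_i=\Pi_i'-\hat\Pi_i$ and $\Delta=P-\hat P$. These differences are traceless, so Fact 1 gives the exact identity
$$\Phi(\hat P)-\mathrm{avg}\langle A_i+\lambda P,\Pi_i'\rangle=\lambda\,\mathrm{tr}(N_0\Delta^2)+\mathrm{avg}\big[\mathrm{tr}(N_iD_i^2)-\lambda\langle\Delta,D_i\rangle\big]. \tag{7}$$
Taking $D_i=0$ and using $N_0\preceq\frac12I$ proves the upper bound.

For the lower bound, expand $\|N_i^{1/2}D_i-\frac\lambda2N_i^{-1/2}\Delta\|_F^2\ge0$. This shows that (7) is at least
$$\lambda\,\mathrm{tr}\Big[\Big(N_0-\frac\lambda4\mathrm{avg}\,N_i^{-1}\Big)\Delta^2\Big].$$
By (5), $N_0\succeq(\frac12-0.03\gamma)I$. By Lemma 2 and (5),
$$\frac\lambda4\mathrm{avg}\,N_i^{-1}\preceq\Big(\frac\lambda{4s}+0.06\gamma\Big)I\preceq\Big(\frac12-0.39\gamma\Big)I .$$
Choosing $\Pi_i'=\Pi_i(P)$ completes the proof. □

### D. Final Bound

*Part (a).* Write $G_t=G(V_t)$. By Lemmas 1 and 5,
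$$f(x_t)-f(x_{t+1})\ge\frac\lambda4\|G_t\|_F^2=\frac{\mathcal G(x_t)}{4\lambda}. \tag{8}$$
Summing gives the first bound. The second follows because $0\le\langle P,\Pi_i\rangle\le r$, so any two values of $\Phi$ differ by at most $\lambda r$.

Let $f_\infty=\lim f(x_t)$ and $z_t=f(x_t)-f_\infty$. We use the Łojasiewicz inequality [11]: near any point $x^*$, a real-analytic $f$ satisfies $|f(x)-f(x^*)|^\vartheta\le B\|\mathrm{grad}f(x)\|$ for some $\vartheta\in(0,1)$ and $B>0$. By compactness of $\{f=f_\infty\}$, one such pair gives $z_t^\vartheta\le B\|G_t\|_F$ for all large $t$. If $z_t>0$, concavity and (8) yield
$$z_t^{1-\vartheta}-z_{t+1}^{1-\vartheta}\ge(1-\vartheta)z_t^{-\vartheta}(z_t-z_{t+1})\ge\frac{(1-\vartheta)\lambda}{4B}\|G_t\|_F .$$
If some $z_t=0$, all later gradients vanish. In either case $\sum_t\|G_t\|_F<\infty$. Hence $V_t$ converges, and $\lfloor T/2\rfloor\min_{t<T}\|G_t\|_F\le\sum_{t\ge T/2}\|G_t\|_F\to0$.

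*Part (b).* In an eigenbasis of $\bar A$, split the initial Gaussian matrix into its top $r\times r$ block $Z_1$ and the remainder $Z_2$. Let $B_1,B_2$ be the corresponding diagonal blocks of $\bar A-\ell I$. The range of $V_0$ is the graph of $B_2^{T_0}Z_2Z_1^{-1}B_1^{-T_0}$, so
$$\|P_0-P^\circ\|\le(1-1/\kappa)^{T_0}\|Z_2\|_F\|Z_1^{-1}\|_F .$$
Each row of $Z_1^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. A union bound and Markov's inequality give $\|Z_1^{-1}\|_F\le2r^{3/2}/\delta$ and $\|Z_2\|_F^2\le2dr/\delta$ with probability at least $1-\delta$. The product of the norms is then at most $8d^3/\delta^3$, so $\|P_0-P^\circ\|\le\gamma/500$.

Put $q_h=1-h\gamma/4$ and $b_t=\gamma q_h^t/40$. By Lemmas 3(i) and 6, no step is redone, every $P_t$ is good, and $\|G_t\|\le b_t$. Step $t$ has speed at most $\frac98b_t$, even with the error allowed in Lemma 6. Summing a geometric series, $P_t$ converges to a good point $\hat P$ with $G=0$, and $\|P_t-\hat P\|\le q_h^t/8$.

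By Lemma 7, $\hat P$ is the unique maximizer of $\Phi$. Lemma 1 and the gaps of the $M_i$ then give uniqueness of all optimal projectors. Fact 2 and Lemma 7 give
$$\|P_t-\hat P\|\le\frac{q_h^t}8,\qquad\|\Pi_i(P_t)-\hat\Pi_i\|\le\frac{q_h^t}6,\qquad f(V_t,\{U_i(V_t)\})-\min f\le\frac{\lambda rq_h^{2t}}{128}. \tag{9}$$
Finally, $h\gamma=(L+\lambda)/(2\kappa)\ge1/(2\kappa)$, so $q_h\le q$. The bound on $\mathcal G$ follows from $\mathcal G(x_t)\le\lambda^2rb_t^2$. □

## V. Proofs of Theorems 2–4

### A. Proof of Theorem 2

We keep the normalization of Section IV, so $\lambda\le1\le K$.

**Fact 3.** *The polar factor is nonexpansive in Frobenius norm on matrices whose singular values are all at least one.*

On these matrices the polar factor is the projection onto the convex set $\{\|U\|\le1\}$; see also [13]. This applies to $V+\xi$ for every tangent vector $\xi$.

Put $h=\beta\lambda\le1$, $b_t=\gamma q^t/40$ and $e_t=\max_i\|U_{i,t}-U_i(V_t)\|_F$. Let $\zeta=c_1\gamma\lambda/K$, where $c_1\le\frac1{40}$ is a small absolute constant chosen before $c$. We prove by induction that
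$$P_t\text{ is good},\qquad\|G(V_t)\|\le b_t,\qquad e_t\le\zeta b_t. \tag{10}$$
The warm start gives the case $t=0$, with $e_0=0$. Assume (10) at time $t$, and write $V=V_t$.

*Client step.* Let $U^*=U_i(V)$ and $\Pi_i=\Pi_i(P)$. By (2) and Fact 1,
$$f_i(V,U)-f_i(V,U^*)=\tfrac12\mathrm{tr}\big(|M_i|(UU^\top-\Pi_i)^2\big)+\tfrac\lambda2\|\mathrm{skew}(V^\top U)\|_F^2. \tag{11}$$
Fact 2 gives $\|\Pi_i-P\|\le\frac1{16}+\frac1{20}<\frac18$, so $V^\top U^*\succeq0.99I$. Write a tangent vector as $\xi=U^*\Gamma+U^*_\perp Y$ with $\Gamma$ skew. Then $\|\mathrm{skew}(V^\top U^*\Gamma)\|_F\ge0.99\|\Gamma\|_F$ and $\|V^\top U_\perp^*Y\|_F\le\|Y\|_F/8$. By (11), the Hessian form at $U^*$ is at least
$$\tfrac45\|Y\|_F^2+\lambda\big(0.49\|\Gamma\|_F^2-\tfrac1{64}\|Y\|_F^2\big)\ge\tfrac\lambda3\|\xi\|_F^2 .$$

The gradient $J(U)=-\mathcal P_U(A_iU+\lambda V\mathrm{sym}(V^\top U))$ is a cubic polynomial that vanishes at $U^*$. On $\{\|U\|\le1\}$, its first two derivatives are bounded by $CK$ with respect to the Frobenius norm. For feasible $U$ with $e=\|U-U^*\|_F$, the normal component of $U-U^*$ is $-\frac12U^*(U-U^*)^\top(U-U^*)$, whose norm is at most $e^2/2$. For $e\le c_1\lambda/K$, Taylor's theorem therefore gives
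$$\|J(U)\|_F\le CKe,\qquad\langle J(U),U-U^*\rangle\ge\tfrac\lambda3e^2-CKe^3\ge\tfrac\lambda4e^2 .$$
Since $\alpha\le c\lambda/K^2$, we get $\|U-\alpha J(U)-U^*\|_F^2\le(1-\alpha\lambda/4)e^2$. By Fact 3,
$$\|U_{i,t+1}-U_i(V_t)\|_F\le(1-\alpha\lambda/8)e_t. \tag{12}$$

*Server step.* We have $V_{t+1}=\mathcal R_V(h\hat G)$ with $\hat G=\mathrm{avg}\,\mathcal P_V(U_{i,t+1}\mathrm{sym}(V^\top U_{i,t+1}))$. By (12), $\|\hat G-G(V)\|_F\le2e_t$. Write $G(V)=V_\perp X$ and $\hat G=V\Gamma+V_\perp\hat X$ with $\Gamma$ skew. Then $\|\Gamma\|\le2e_t$, $\|\hat X-X\|\le2e_t$ and $\|\hat X\|\le2b_t$.

The range of $V_{t+1}$ is that of $V+hV_\perp\hat X(I+h\Gamma)^{-1}$. It is reached at time $h$ by the geodesic with velocity
$$\tilde X=h^{-1}\arctan\big(h\hat X(I+h\Gamma)^{-1}\big),$$
where $\arctan$ acts on singular values. Using $\|(I+h\Gamma)^{-1}\|\le1$ and $|x-\arctan x|\le|x|^3/3$, we find
$$\|\tilde X-X\|\le4e_t+3b_t^3\le\gamma b_t/8 .$$
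Lemma 6 gives the first two parts of (10) at time $t+1$.

*Tracking.* At a good point, $U_i(V)$ is the polar factor of $\Pi_i(P)V$, whose singular values are at least $0.99$. Facts 2 and 3 imply
$$\|U_i(V_{t+1})-U_i(V_t)\|_F\le4\|V_{t+1}-V_t\|_F\le4h\|\hat G\|_F\le8h\sqrt r\,b_t .$$
For $c\le c_1/72$ we have $9\beta\sqrt r\le\zeta\alpha/8$. Together with (12), this gives
$$e_{t+1}\le(1-\alpha\lambda/8)\zeta b_t+8h\sqrt r\,b_t\le\zeta b_{t+1},$$
which closes the induction.

The derivation of (9) now applies, with $q_h=q$. Replacing $U_i(V_t)$ by $U_{i,t}$ changes its projector by at most $2e_t\le q^t/2$. By (11) and $\|M_i\|\le K$, it increases $f$ by at most $3Ke_t^2\le\lambda q^{2t}/2$. This proves (3). □

### B. Proof of Theorem 3

We return to the original scale and write $\sigma=\sigma_\epsilon$. Let $y_1,\dots,y_N$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariances at most $bI$. Bernstein's inequality and a union bound over a $\frac14$-net of the sphere [14, proof of Theorem 4.6.1] give, with probability at least $1-2e^{-u}$,
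$$\Big\|\sum_j\big(y_jy_j^\top-\mathbb Ey_jy_j^\top\big)\Big\|\le Cb\big(\sqrt{N(d+u)}+d+u\big).$$
Take $u=\log(6m/\delta)$. We apply this bound to the columns of each $Z_i$ and, conditionally on the $Z_i$, to each client's sample and to the pooled sample. All $2m+1$ bounds hold with probability at least $1-\delta$.

Put $\nu=(1+\sigma^{-2})D$. The hypotheses read $\nu\le c\lambda$ and $\nu\le cma$, and we have $a\nu=nD/\sigma^4$. Let $Q_i=U_i^\star U_i^{\star\top}$, $P^\star=V^\star V^{\star\top}$ and $B_i=A_i-a(Q_i+\sigma^2I)$. Then
$$\|Q_i-P^\star\|=\|(I-P^\star)U_i^\star\|\le\sigma_U\|Z_i\|\le C\sqrt c,$$
$$\|B_i\|\le C(\sqrt{nD}+D)/\sigma^2\le C(\sqrt{a\nu}+\nu),\qquad\|\bar B\|\le C\big(\sqrt{a\nu/m}+\nu/m\big)\le C\sqrt c\,a .$$
For small $c$, it follows that $\|\bar A-a(P^\star+\sigma^2I)\|\le a/4$. This proves the claims about $\gamma$, $\ell$ and $L$. Since $E_i=a(Q_i-\bar Q)+B_i-\bar B$, we also have $\|E_i\|\le C\sqrt c\,(a+\lambda)$.

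It remains to bound the variance. If $n\ge D$, then $\|B_i\|\le C\sqrt{a\nu}$, so $\|E_i\|^2\le C(ca^2+a\nu)\le Cc\,a(a+\lambda)$. If $n<D$, then $\|A_i\|\le CD/\sigma^2$ and $\|\bar A\|\le2n/\sigma^2$. Because $A_i\succeq0$,
$$\mathrm{avg}\,E_i^2\preceq\mathrm{avg}\,A_i^2\preceq\big(\max_i\|A_i\|\big)\bar A\preceq Ca\nu I\preceq Cc\,a\lambda I .$$
Since $\gamma\ge a/2$, Assumption 1 holds in both cases when $c$ is small. □

### C. Proof of Theorem 4

We reduce from the NP-complete Partition problem [15]: given positive integers $b_1,\dots,b_k$ with $k\ge3$, decide whether $b^\top z=0$ for some $z\in\{\pm1\}^k$.

Work in $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$. Put $J=I-e_0e_0^\top$ and regard $b$ as a vector in the range of $J$. Fix a rational $\eta>0$ with $\eta^2\le\theta$. Define
$$F_0=\eta\frac{bb^\top}{\|b\|^2},\qquad F_j=e_je_j^\top-e_{j+1}e_{j+1}^\top\quad(1\le j\le k,\ e_{k+1}:=e_1),$$
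$$\Sigma=\frac1{k+1}\sum_{j=0}^kF_j^2=\frac{2J+\eta^2bb^\top/\|b\|^2}{k+1},\qquad p(x)=\frac1{k+1}\sum_{j=0}^k(x^\top F_jx)^2 .$$
Let $\zeta=\eta/(4k^3\|b\|^2)$ and $\xi=\zeta^2/(k+1)$. If a partition $z$ exists, then $p(z/\sqrt k)=0$.

If no partition exists, we claim that $p(x)\ge\xi\|Jx\|^4$. It suffices to consider a unit vector $x=Jx$ with $|x^\top F_jx|<\zeta$ for all $j\ge1$. Then $|x_j^2-1/k|\le k\zeta$, so $\|x-z/\sqrt k\|\le k^2\zeta$ for a sign vector $z$. Since $|b^\top z|\ge1$, we get $|b^\top x|\ge1/(2\sqrt k)$. Hence $x^\top F_0x\ge\zeta$, which proves the claim.

For an integer $N\ge20$, take $\lambda=N^2$ and the $2(k+1)$ clients
$$A_{j,\pm}=\xi J-\Sigma\pm NF_j .$$
Adding $(N+1)I$ makes these matrices positive semidefinite and only shifts $\Phi$ and the spectra, so we omit that term. The leading eigenvalue of $\bar A=\xi J-\Sigma$ is $0$, and $\gamma=\frac2{k+1}-\xi$. We have $\|\bar A\|\le\|\Sigma\|\le(1+\theta)\gamma$. Therefore one may take $\kappa\le2$, and
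$$\|E_i\|\le N\le\lambda/20,\qquad\|\mathrm{avg}\,E_i^2\|=\lambda\|\Sigma\|\le(1+\theta)\gamma\lambda .$$
So the weaker assumption holds.

Let $x$ be a unit vector and let $A$ be symmetric with $\|A\|\le\lambda/4$. Put $w=(I-xx^\top)Ax$, and let $A'$ be the compression of $A$ to $x^\perp$. By the Schur complement formula, $\mu=\mu_1(A+\lambda xx^\top)$ satisfies
$$\mu=\lambda+x^\top Ax+w^\top(\mu I-A')^{-1}w=\lambda+x^\top Ax+\frac{\|Ax\|^2-(x^\top Ax)^2}\lambda+O\Big(\frac{\|A\|^3}{\lambda^2}\Big).$$
When we average over clients, the terms odd in $\pm$ cancel. With an absolute implied constant,
$$\Phi(xx^\top)=\lambda+\xi\|Jx\|^2-p(x)+O(1/N).$$
Choose $N=\lceil C/\xi\rceil$ so that the error is at most $\xi/8$. All numbers then have polynomial bit length.

If a partition exists, $\max\Phi\ge\lambda+7\xi/8$. Otherwise $\xi\|Jx\|^2-p(x)\le\xi/4$ for all unit $x$, so $\max\Phi\le\lambda+3\xi/8$. Accuracy $\varepsilon=\xi/8$ thus decides Partition. □

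## VI. Conclusion

Under Assumption 1, the hierarchical Bayes PCA objective can be minimized globally at a linear rate, using averaged $d\times r$ messages. The variance threshold $\gamma(\gamma+\lambda)$ is correct up to a constant factor unless P = NP, and the generative model can meet it even when no client could estimate its PCs alone.

We have not determined the exact threshold constant. It also remains open whether global convergence holds in the generative model for larger prior variances, or when the variance is learned as in [2].
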